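# The Convergence Spectrum of Large Random Games: Harmonic Energy and the Time to Equilibrium under Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite game is the sum of a potential game, where learning tends to converge, and a harmonic game, where it is recurrent. Much less is known about learning when both components are present. We study this question in $n\times n$ Gaussian games, parametrized by the ratio $\theta$ of the squared norms of the harmonic and potential components. Both players run exponential weights from the uniform strategy, with a constant learning rate and feedback from realized actions. For every fixed $0<\theta\le 1/100$, we prove that play converges to a strict Nash equilibrium with high probability, and that this takes $\exp(n^{\theta+o(1)})$ rounds. Thus convergence survives a harmonic component of fixed relative size, any such component makes it stretched-exponentially slow, and the exponent is exactly the ratio given by the decomposition. For $\theta>1$, play does not converge, with high probability.

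## 1. Introduction

A basic aim of the theory of learning in games is to predict from the payoffs whether players will settle on an equilibrium. The decomposition of Candogan et al. [5] suggests a way to do this. It writes each finite game as the sum of a *potential* game, where interests are aligned, and a *harmonic* game, where they are opposed.

The two summands behave very differently. Exponential weights with suitably decreasing learning rates converges in potential games [10]. In harmonic games, Legacci, Mertikopoulos and Pradelski [11] showed that its continuous-time version is Poincaré recurrent, and this was later extended to regularized learning in general [12]. The question motivating [11] is whether the decomposition places games on a "convergence spectrum" between these extremes. Bichler et al. [4] found numerical support for this idea: in random games, the relative size of the two components predicts convergence well.

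A proof cannot rest on perturbation alone. In a large game, the gaps between the best payoffs are much smaller than a harmonic component of any fixed relative size. The potential therefore stops being a Lyapunov function well before an equilibrium is reached, and one has to follow the actual trajectory.

### Our contributions

We do this for the Gaussian ensemble of two-player games [9, 17], whose one parameter is the limiting ratio
$$\theta=\|\Gamma_{\rm harm}\|^2/\|\Gamma_{\rm pot}\|^2 .$$
For $0<\theta\le1/100$ and $n$ actions per player, the following hold with high probability.

1. *Exponential weights converges to a strict Nash equilibrium.*
2. *The convergence time is $\exp(n^{\theta+o(1)})$.* The lower bound persists for approximate pure equilibria.
3. *The trajectory has a rigid structure.* After $O(\log n)$ rounds, one player locks onto a single action. The players then take turns holding an action while the other searches, for $n^{\theta+o(1)}$ stages of geometrically increasing length.

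For $\theta>1$, non-convergence follows readily from known results. We do not settle the range $1/100<\theta\le1$.

### Related work

Galla and Farmer [9] studied learning in this ensemble by simulation and by non-rigorous methods of statistical physics; see also [16]. Rinott and Scarsini [17] showed that the sign of the payoff correlation decides whether pure equilibria exist. Rigorous results on dynamics in correlated random games have mainly concerned best-response processes [3, 14], which carry no memory of past play. Results for near-potential games [6] give convergence to sets of approximate equilibria.

The learning process considered here is that of D'Andrea, Gensbittel and Renault [7]. They identify its possible limits and prove convergence in strong coordination games.

Exponential lower bounds for fictitious play [15] and regularized learning [1] are known in specially constructed potential games. Like ours, they rely on successive runs of play growing ever longer, an effect that goes back to Shapley [18]. Our bound holds for typical games and has a matching upper bound. We know of no earlier determination of the convergence time of exponential weights in large random general-sum games.

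The proof borrows three standard ideas: leave-one-out arguments, size-biased changes of measure [13], and the freezing transition of the random energy model [8].

## 2. Preliminaries

### 2.1. Games and their decomposition

Two players have $n$ actions each, called *rows* and *columns*. For actions $x,w$ of different players, $u(x,w)$ is the payoff of playing $x$ against $w$. The pair $(x,w)$ is a *pure $a$-equilibrium* if neither player gains more than $a$ by deviating. It is a *strict equilibrium* if every deviation loses.

A game is *potential* if the gain from every unilateral deviation is the increment of one common function. It is *harmonic* if, at every profile, the gains from all unilateral deviations sum to zero. Let $\|\Gamma\|^2$ be the sum of the squares of all these gains. Up to strategic equivalence, there is a unique decomposition $\Gamma=\Gamma_{\rm pot}+\Gamma_{\rm harm}$, and it is orthogonal [5].

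### 2.2. Gaussian games

Let $G,G'$ be independent $n\times n$ matrices of independent standard normal variables. The *Gaussian game with ratio $\theta>0$* has payoff matrices
$$\frac{G+\sqrt\theta\,G'}{\sqrt{1+\theta}}\qquad\text{and}\qquad\frac{G-\sqrt\theta\,G'}{\sqrt{1+\theta}} .$$
The two payoffs at a profile are standard normal, with correlation $\rho=(1-\theta)/(1+\theta)$.

The game $(G,G)$ is potential. Centering the rows and columns of $G'$ makes $(G',-G')$ harmonic, and changes it by a potential game of expected squared norm $O(n^2)$. The games $(G,G)$ and $(G',-G')$ have asymptotically equal squared norms of order $n^3$. Hence $\|\Gamma_{\rm harm}\|^2/\|\Gamma_{\rm pot}\|^2\to\theta$ in probability.

Best responses pay about $\ell:=\sqrt{2\log n}$. The smaller of the two payoffs at a profile is $(G_{ij}-\sqrt\theta|G'_{ij}|)/\sqrt{1+\theta}$. So, for fixed $a>0$,
$$\mathbb P\big(u(x,w)\ge a\ell,\ u(w,x)\ge a\ell\big)=n^{-(1+\theta)a^2+o(1)}. \tag{1}$$

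## 3. Exponential weights with realized actions

Let $N_w(t)$ be the number of times $w$ has been played by the end of round $t$. Fix a learning rate $\eta>0$. The players choose independently, according to
$$y_x(t)=\sum_w N_w(t)\,u(x,w),\qquad \mathbb P(x\text{ is played in round }t+1)\propto e^{\eta y_x(t)}. \tag{EW}$$
We call $y_x$ the *score* of $x$. The first round is uniformly random.

Let $T_{\rm eq}$ be the first round from which a single strict equilibrium is played forever, with $T_{\rm eq}=\infty$ if there is none. If $T_{\rm eq}<\infty$, the mixed strategies also converge to that equilibrium. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, over both the game and the play.

## 4. The geometry of scores

This section gives the intuition; the proofs are in the appendices.

Let $N$ be a player's vector of counts. The payoff vectors of the opponent's unplayed actions form a Gaussian cloud, whose projection on a typical plane fills a disc of radius $\ell$. The best unplayed action therefore has score about $\ell|N|_2$.

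Suppose the row player holds an action $v$ while the column player tries good responses to it. By correlation, $v$ earns about $\rho\ell$ per round, so its score is about $\rho\ell|N|_1$. Another row can overtake it only when
$$|N|_2\gtrsim\rho\,|N|_1 .$$
For $\rho$ near one, this forces a single column to account for most of the history. That column is then held while the row player searches. Each such stage is much longer than the entire past.

By (1), a given action belongs to an equilibrium with probability about $n^{-\theta}$. One therefore expects $n^\theta$ stages.

Three points need work. The process must reach this regime from the uniform strategy. The players must never abandon their actions at the same moment. Finally, the search must actually find the equilibria that it passes.

## 5. Analysis and results

Our main result identifies the exponent of the convergence time.

**Theorem 1.** *Fix $\eta>0$ and $0<\theta\le1/100$. In the Gaussian game with ratio $\theta$, (EW) converges to a strict Nash equilibrium w.h.p., and*
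$$\frac{\log\log T_{\rm eq}}{\log n}\longrightarrow\theta\qquad\text{in probability.}$$

The exponent does not depend on the learning rate. The next theorem describes play before convergence. It also shows that the delay is not caused by negligible payoff differences.

**Theorem 2.** *Under the same assumptions, the following hold w.h.p.*

*(a) After $O(\log n)$ rounds, play consists of stages separated by single switching rounds. In each stage one player repeats one action, and the players alternate in this role. In every round of these stages, both players receive at least $(1-5\theta)\ell$.*

*(b) The number of stages and the number of actions ever played are both $n^{\theta+o(1)}$.*

*(c) For fixed $0<\delta<\theta/3$, no pure $\delta\ell$-equilibrium is played before round $\exp(n^{\theta-3\delta})$.*

Near-equilibrium payoffs thus arrive in logarithmic time, long before equilibrium itself. For comparison, we record what happens on the harmonic half of the spectrum.

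**Proposition 3.** *If $\theta>1$, then w.h.p. the mixed strategies of (EW) do not converge.*

*Proof.* W.h.p. every best response pays at least $(1-o(1))\ell$. By (1), the expected number of profiles paying this much to both players is $n^{1-\theta+o(1)}\to0$. So there is no pure equilibrium, as in [17].

By [7, Theorem 2], any limit of (EW) is almost surely a Nash equilibrium at which each player's supported actions have equal payoffs against each supported action of the opponent. In the absence of ties, such an equilibrium is pure. ∎

## 6. Concluding remarks

Near its potential end, the convergence spectrum proposed in [11] has an exact meaning for typical large games: a game's position on it is the exponent of its convergence time.

The main question left open is the range $1/100<\theta\le1$. Our constant is not optimized. For larger $\theta$, however, several actions of one player can carry comparable weight, and our description by stages no longer applies. The endpoint $\theta=0$ is also excluded, because we use the harmonic component to resolve the first switches.

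Our argument uses the fact that unplayed actions do not affect realized play. This fails for the replicator dynamics, so a continuous-time version would need a further idea. Finally, the results are asymptotic, and the error terms decay very slowly.

## Appendix A. Basic estimates

Throughout, $0<\theta\le1/100$, $n$ is large, and $c,C$ are positive constants independent of $n$. We write $|\cdot|$ for the Euclidean norm, and $\varphi,\Phi,\bar\Phi$ for the normal density, distribution function and tail.

An action is *fresh* until it is first played. We say that $w$ is played *no later than* $x$ if $w$ is played in a round at whose start $x$ is fresh. When discussing an action $x$, we write $N$ for its opponent's count vector.

Write $u(w,x)=\rho\,u(x,w)+\sqrt{1-\rho^2}\,u'(x,w)$. For fixed $x$, the variables $u(x,w),u'(x,w)$ are the coordinates of a standard Gaussian vector $\xi_x$ in an orthonormal basis $\mathbf e_w,\mathbf e'_w$. We identify $N$ with $\sum_w N_w\mathbf e_w$, so that $y_x=\langle\xi_x,N\rangle$.

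We realize (EW) with independent standard Gumbel variables $\gamma_{x,t}$. In round $t$, each player chooses the maximizer of $\eta y_x(t-1)+\gamma_{x,t}$.

**Removal principle.** *Delete the action $x$ and use the same Gumbel variables. The resulting run is independent of $\xi_x$ and $(\gamma_{x,t})_t$. It agrees with the true run before $x$ is first played, and the opponent's action in that round also agrees.*

An estimate for a fresh action may therefore be made conditionally on the run without it.

Define $\lambda_*$ by $n\bar\Phi(\lambda_*)=\ell^{20}$. Then $\lambda_*=\ell-O(\log\ell/\ell)$.

**Lemma A.1.** *The following hold w.h.p.*

*(a) All payoffs have modulus at most $3\ell/2$. Any two payoffs against the same action differ by at least $n^{-4}$.*

*(b) For all $x$ and $t$, $\ -\log(3\log nt)\le\gamma_{x,t}\le3\log nt$.*

*(c) Let $d$ be any unit vector supported on at most $\ell^3$ of one player's vectors $\mathbf e_w$, and let $\lambda\le\lambda_*$. Then at least $(1-\ell^{-4})n\bar\Phi(\lambda)$ opposing actions satisfy $\langle\xi_x,d\rangle\ge\lambda$.*

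*Proof.* Parts (a) and (b) are union bounds. For (c), we use Vapnik's relative deviation inequality [2]. If $P_n$ is the empirical law of $n$ samples from a law $P$ on $\mathbb R^m$, then
$$\mathbb P\Big(\sup_{S\text{ half-space}}\frac{P(S)-P_n(S)}{\sqrt{P(S)}}>a\Big)\le4(2n+1)^{m+1}e^{-na^2/4}.$$
Take $na^2=\ell^{12}$ and sum over the $e^{O(\ell^5)}$ supports. ∎

We work on this event and note three consequences.

First, an action is played only if its score is within $\Lambda(t):=9\eta^{-1}\log(n+t)$ of its owner's top score.

Second, suppose $x$ leads $x'$ by $10\Lambda(t)$ at time $t$, and $u(x,w)>u(x',w)$. Then $x'$ is not played as long as the opponent keeps playing $w$, because
$$10\Lambda(t)+jn^{-4}>\Lambda(t+j)\qquad\text{for all }j\ge0. \tag{A.1}$$

Third, suppose at most $\ell^3$ actions have been played, and put $\beta=\eta|N|$. Integrating (c) against $\beta e^{\beta\lambda}\,d\lambda$ gives, for each player,
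$$\sum_{x\text{ fresh}}e^{\eta y_x}\ge(1-\ell^{-3})\,n\,e^{\beta^2/2}\,\Phi(\lambda_*-\beta). \tag{A.2}$$

## Appendix B. From the uniform strategy to a single action

Put
$$\omega_x=\eta y_x-\tfrac12\eta^2|N|^2-\log n,\qquad r=\lceil\ell^{1/8}\rceil,\qquad b=\ell^{1/3}.$$
Let $\sigma$ be the first time that an already played action has $\omega\ge-10\log\ell$. Let $c_0$ be the played action with the largest $\omega$ at that time, and put $t_0=\sigma+r$.

**Lemma B.1.** *W.h.p. $t_0\asymp\ell^2$, and the following hold at time $t_0$.*

*(a) We have $r/2\le N_{c_0}\le r+1$, no other action has been repeated, and $\eta|N|<\ell$ for both players.*

*(b) We have $\omega_{c_0}\ge\eta^2r/10$, while $\omega_x\le-b/2$ for every other played action.*

*(c) All payoffs between played actions are $O(r)$. Every played opponent $x$ of $c_0$ has $u(x,c_0)\le\eta N_{c_0}+\log\ell$.*

*Proof.* Fix a large constant $L$. Choose $t_1$ so that $g=\ell-\eta\sqrt{t_1}$ satisfies $\bar\Phi(g)\sim L\eta^2g/\ell$. Then $g\sim\sqrt{2\log\ell}$.

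*Step 1: a change of measure.* The *transcript* records the plays, with actions named in order of appearance, and the payoffs between played actions. Stop it at $t_1$ if $\sigma>t_1$, and at $t_0$ otherwise. Stop it earlier at any repetition other than a repetition of $c_0$ after $\sigma$. Before stopping, $|N(t)|^2\le t+2r^2$.

Define a second law $\mathbb Q$ on transcripts. Let $W$ be the sum of $e^{\omega_x}$ over a player's played actions. The player repeats $x$ with probability $e^{\omega_x}/(1+W)$, and otherwise introduces a new action $x$. Against each previously played $w$, the new pair $(u(x,w),u(w,x))$ has its usual covariance and mean $(\eta N_w,\rho\eta N_w)$. The pair between two simultaneously new actions is centered.

Under the true law, $x$ is chosen with probability $e^{\omega_x}/(F+W)$, where $F$ is the sum of $e^\omega$ over fresh actions. By (A.2),
$$F\ge f_t:=(1-\ell^{-3})\,\Phi\big(\lambda_*-\eta\sqrt{t+2r^2}\big),$$
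so $F+W\ge f_t(1+W)$. A new action has at most $n$ possible labels, and $ne^{\omega_x}$ is the density of the Gaussian shift above. Hence, on the event of Lemma A.1, the law of the stopped transcript is at most $\prod_{t\le t_1+r}f_t^{-2}$ times $\mathbb Q$.

The inequality $\bar\Phi(z+a)\le\bar\Phi(z)e^{-za}$ gives $\sum_t(1-f_t)\le2L+o(1)$. So the product is at most $e^{5L}$.

*Step 2: exactly one action emerges.* Under $\mathbb Q$, a repetition by time $\min(\sigma,t_1)$ has probability $O(t_1^2\ell^{-10})=o(1)$. We may therefore compute as if both players always introduced new actions.

Put $\beta=\eta\sqrt t$. An action introduced in round $k\le t$ then has $\omega(t)\sim\mathcal N(-\beta z_{k,t},\beta^2)$, where
$$z_{k,t}=\ell-\beta+\frac{(\ell-\beta)^2}{2\beta}+\frac{\eta^2\big(1+(1-\rho)(t-k)\big)}{\beta}.$$
These variables are independent across rows. Moreover, $\sum_k\bar\Phi(z_{k,t_1})\to L/(1-\rho)\ge50L$. Thus
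$$\mathbb Q(\sigma>t_1)\le e^{-50L}+o(1).$$

For $t<t_1/4$ we have $z_{k,t}\ge\ell/2$, so w.h.p. no played action reaches $-b$. For $t_1/4\le t\le t_1$ we have $z_{k,t}\ge g+c(t_1-k)/\ell$, and therefore
$$q_{k,t}:=\mathbb Q(|\omega(t)|\le2b)\le Cbg^2\ell^{-2}e^{-cg(t_1-k)/\ell}.$$
Summing over this range gives
$$\sum_tq_{t,t}=O(bg/\ell)=o(1),\qquad \sum_t\Big(\sum_{k\le t}q_{k,t}\Big)^2=O(b^2g/\ell)=o(1).$$

W.h.p. every payoff in the transcript is within $\log\ell$ of its mean. The values of $\omega$ for a row and a column become independent when we remove the centered part of their one shared payoff pair. This moves each by $O(\log\ell)$ and preserves the bound on $q_{k,t}$. It follows that w.h.p. no action has $|\omega|\le b$ at the end of its first round, and no two played actions have $|\omega|\le b$ at the same time.

Under the true law, w.h.p. no action introduced by time $t_1$ has $\omega>b$ at the end of its first round either. Indeed, $\mathbb E e^{\omega_x(t)}=1/n$ along the run without $x$, so Markov's inequality applies.

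Before $\sigma$, each $\omega$ moves by $O(\log\ell)$ per round. Hence every played action other than $c_0$ has $\omega(\sigma)<-b$.

*Step 3: the next $r$ rounds.* We work under $\mathbb Q$. A new action has $\omega>-b$ just before its first round with probability $O(g/\ell)$. So w.h.p. none of the at most $2r$ new actions does. While only $c_0$ is repeated, all payoffs in the transcript are $O(r)$. Every other $\omega$ therefore rises by $O(r^2)=o(b)$ and stays below $-b/2$. In particular, w.h.p. no other action is repeated.

Each increment of $\omega_{c_0}$ is conditionally normal, with variance $\eta^2$ and mean $\eta^2(\rho N_{c_0}-1/2)\ge0.48\eta^2$. So w.h.p. $\omega_{c_0}\ge\eta^2r/10$ throughout the second half of the window, and $c_0$ is played in all those rounds. This gives (a)–(c).

The total failure probability is at most $e^{-45L}+o(1)$, and $L$ was arbitrary. ∎

From now on, **time is counted from $t_0$**. Counts and scores still include the earlier rounds. Put $t_*=\lceil\ell\log\ell\rceil$.

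**Lemma B.2.** *W.h.p. the owner of $c_0$ plays it in rounds $1,\dots,t_*$, and the opponent plays only actions that were fresh at time $0$. At time $t_*$, we have $y_{c_0}\ge(\rho-o(1))\ell t_*$, and the owner's other scores are at most $C\ell^2$.*

*Proof.* Say $c_0$ is a row. Force the row player to play $c_0$ in these rounds. We show that the forcing is w.h.p. unnecessary.

For the row counts $N=N(t)$, put
$$\beta=\eta|N|,\quad\lambda=\min(\beta,\ell),\quad d=N/|N|,\quad\mu=\lambda d_{c_0},\quad\Psi=\ell^2/2+\lambda\beta-\lambda^2/2 .$$
Here $\beta=O(\ell\log\ell)$, and the coordinates of $N$ other than $c_0$ have norm of order $\ell$. Differentiating in $N_{c_0}$ shows that each round raises $\mu$ by at least $c/\log^3\ell$ and $\Psi$ by at least $\eta\mu$. Initially $\mu=\eta N_{c_0}$.

The columns have total weight
$$\sum_xe^{\eta y_x}\ge e^{\Psi-C\log^2\ell}. \tag{B.1}$$
This follows from (A.2) if $\beta\le\lambda_*$. Otherwise it follows from a single column with $\langle\xi_x,d\rangle\ge\lambda_*$.

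A column played by time $0$ starts with $\eta y_x\le\Psi-b/2$. By Lemma B.1(c) and the growth of $\mu$, it gains at most $C\log^5\ell$ on $\Psi$. So w.h.p. it is not played in the window.

Now consider the columns that are fresh at time $0$. By removal, w.h.p. they all satisfy $\langle\xi_x,d\rangle\le\ell+\log\ell/\ell$ throughout the window. Put $h=\log^2\ell$. Call $x$ *atypical* in a round if, for some played row $v$,
$$|u(x,v)-\lambda d_v|>h\qquad\text{or}\qquad|u(v,x)-\rho\lambda d_v|>h .$$
Tilt $\xi_x$ by $\lambda d$. The expected total weight of the atypical columns that obey the preceding upper bound is then at most
$$C\ell^2\exp\big(\Psi+C\log^2\ell-h^2/2\big).$$
By (B.1), w.h.p. no column is played while it is atypical.

Since $\mu$ increases, each column is played $O(\log^5\ell)$ times. The squared norm of the column counts thus grows by $O(\log^5\ell)$ per round. In each round, $c_0$ gains at least $\rho\mu-h\ge cr$, and every other played row gains at most $\eta+h$. Hence $\omega_{c_0}$ increases, and so does its lead over the played rows.

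By removal and Markov's inequality, w.h.p. the fresh rows have $\sum e^{\omega_x}\le\ell^3$ throughout. Since $\omega_{c_0}\ge cr$, the forcing is w.h.p. unnecessary. The score bounds follow, because $\mu=(1-o(1))\ell$ in all but $o(t_*)$ rounds. ∎

## Appendix C. The stages

Put $T_0=0$. Given $T_k$ and the *anchor* $c_k$, call its owner the *holder* and the other player the *responder*. Let $T_{k+1}$ be the first round after $T_k$ in which the holder does not play $c_k$. Let $c_{k+1}$ be the responder's most played action before that round. Ties are broken by a fixed rule. Stage $k$ consists of the rounds strictly between $T_k$ and $T_{k+1}$. All these definitions, like that of $t_0$, involve only played actions, so they are compatible with removal.

Fix $0<\varepsilon<\theta/20$. Put $\kappa=1.1\theta$ and $H=\exp(n^{\theta+\varepsilon})$.

### C.1. Typical fresh actions

The *checkpoints* are $0$ and the times $\lfloor(1+\ell^{-2})^j\rfloor\le H$. There are $O(\ell^2\log T)$ of them up to time $T$. The last checkpoint $s\le T$ satisfies $T-s=O(T/\ell^2)$.

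Fix a checkpoint $s$ and a player, whose most played action at time $s$ is $w$. Put
$$V=\operatorname{span}\big(N(s),\mathbf e_w,\mathbf e'_w\big),\qquad V_{w'}=V+\operatorname{span}(\mathbf e_{w'},\mathbf e'_{w'}).$$
Let $N^\flat$ be $N(s)$ with its $\lfloor\ell^3\rfloor$ largest coordinates set to zero. We write $\Pi$ for orthogonal projection.

**Lemma C.1.** *W.h.p., for every checkpoint $s$, each player, and every opposing action $x$ that is fresh at time $s$:*

*(a) $|\Pi_V\xi_x|^2\le(1+\kappa)\ell^2$. If $s\le n^{20}$, then $|\Pi_V\xi_x|\le(1+o(1))\ell$.*

*(b) $|\Pi_{V_{w'}}\xi_x|^2\le(1+2\kappa)\ell^2$ whenever $w'$ is among the player's first $n^\kappa$ distinct actions and is played no later than $x$.*

*(c) $|\langle\xi_x,N^\flat\rangle|\le2\ell|N^\flat|$.*

*Moreover:*

*(d) For $T\in\{n^{20},H\}$, at most $e^{2\ell^{2/3}}\log T$ such pairs $(s,x)$ have $s\le T$ and $|\Pi_V\xi_x|\ge\ell-\ell^{-1/3}$.*

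*Proof.* Condition on the run without $x$. A standard Gaussian vector of dimension at most five has squared norm above $a\ell^2$ with probability at most $n^{-a+o(1)}$. There are $n^{\theta+\varepsilon+o(1)}$ checkpoints, of which $O(\ell^4)$ lie below $n^{20}$. Union bounds give (a)–(c). In (d), each checkpoint contributes $O(\ell e^{\ell^{2/3}})$ pairs in expectation, and we apply Markov's inequality. ∎

By Appendix B and part (a), all scores at time $0$ are at most $C\ell^2$, and those of fresh actions are at least $-C\ell^2$.

We will show inductively that every action first played after time $\ell^3+1$ is counted in (d). Consequently, fewer than $n^\kappa$ actions are played by time $H/2$, and fewer than $e^{\ell^{3/4}}$ by time $n^{20}$. The restriction in (b) is therefore always satisfied.

Call $x$ a *child* of $w$ if there is a checkpoint at which $x$ is fresh and $w$ is the opponent's most played action, and a unit vector $d\in\operatorname{span}(N(s),\mathbf e_w)$ with
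$$d_w\ge1-29\theta^2,\qquad\langle\xi_x,d\rangle\ge\big(1-(\log\ell)^{-1/4}\big)\ell .$$
A child satisfies
$$u(x,w),\ u(w,x)\ge(1-5\theta)\ell, \tag{C.1}$$
$$|u(x,w')|,\ |u(w',x)|\le\ell/4\quad\text{if $w'\ne w$ is played no later than $x$.} \tag{C.2}$$
If the checkpoint is at most $n^{20}$, it also satisfies
$$(1-0.3\theta)\ell\le u(x,w)\le(1+o(1))\ell,\qquad u(w,x)\le(\rho+o(1))\ell. \tag{C.3}$$

To see this, note that (a) and (b) give
$$|\Pi_V\xi_x-\ell d|^2\le(\kappa+o(1))\ell^2,\qquad|\Pi_{V_{w'}}\xi_x-\ell d|^2\le(2\kappa+o(1))\ell^2 .$$
Each payoff in (C.1) equals $\langle\xi_x,\nu\rangle$ for a unit vector $\nu\in V$ with $\langle\nu,d\rangle\ge1-2.3\theta$. It is therefore at least $(1-2.3\theta-\sqrt{4.6\theta\kappa}-o(1))\ell$. For (C.2), use $|d_{w'}|\le0.08$ and $\sqrt{2\kappa}<0.15$. For (C.3), use the sharper bound in (a), which gives $|\Pi_V\xi_x-\ell d|=o(\ell)$.

**Lemma C.2.** *Let $w=c_k$ and $\max(t_*,T_k-1)\le t<\min(T_{k+1},H)$. If $k\ge1$, assume that*

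- *$w$ was played in at least a fraction $1-7\theta$ of rounds $1,\dots,T_k-1$;*
- *$u(x,w)\le\ell/4$ for every $x\ne c_{k-1}$ played before round $T_k$.*

*Then every responder's action other than $c_{k-1}$ whose score at time $t$ is within $\Lambda(t)\sqrt{\log\ell}$ of the top is a child of $w$. If $t\ge\ell^3$, it is counted in Lemma C.1(d).*

*Proof.* For $k=0$ there is no exceptional action, and Lemma B.1(c) replaces the second assumption.

Let $s$ be the last checkpoint at or before $\max(T_k-1,0)$. Put
$$\tilde N=N(s)+(t-s)\mathbf e_w,\qquad d(t)=\tilde N/|\tilde N| .$$
Then $|N(t)-\tilde N|_1=O(1+t/\ell^2)$. The rounds up to time $0$ contribute a vector of norm $O(\ell)=o(t)$. So $|\tilde N|\asymp t$, and the angle between $d(t)$ and $\mathbf e_w$ has tangent at most $7\theta/(1-7\theta)+o(1)$. This gives $d_w\ge1-29\theta^2$. Also $|N^\flat|=O(t\ell^{-3/2})$, since $N^\flat$ vanishes unless $t\ge\ell^3/2$, and each of its coordinates is $O(t/\ell^3)$.

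By Lemma A.1(c), at least $\ell^{20}/2$ actions satisfy
$$\langle\xi_x,\tilde N-N^\flat\rangle\ge\lambda_*|\tilde N-N^\flat| .$$
One of them is fresh at time $s$. If $t\le\ell^{10}$, this follows by counting. If $t>\ell^{10}$, then for any non-fresh $x\ne c_{k-1}$ the left side is at most $(\frac14+\frac32\cdot7\theta+o(1))\ell t<\ell t/2$, which is too small. By Lemma C.1(c), the top score is therefore at least $(\ell-O(\ell^{-1/2}))|\tilde N|$.

A non-fresh $x\ne c_{k-1}$ has score at most $C\ell^2+\ell t/2$, far below this. So the action in the statement is fresh at time $s$, and
$$\langle\xi_x,d(t)\rangle\ge\ell-O\big(\ell^{-1/2}+(\ell+\Lambda(t)\sqrt{\log\ell})/t\big).$$
Both conclusions follow. ∎

### C.2. Excluding coincidences

Call round $t$ *irregular* for a player if one of the following occurred in round $t-1$:

- the Gumbel variable of that player's most played action exceeded $\eta\ell/100$;
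- the opponent chose their most played action, although its probability was below $e^{-\eta\ell/100}$.

Here "most played" refers to the start of round $t-1$.

**Lemma C.3.** *The following hold w.h.p.*

*(a) Suppose $x$ is among its owner's first $e^{\ell^{3/4}}$ distinct actions, and is first played in a round $t\in(t_*,n^{20}]$ with $|N(t-1)|\ge t/2$. Then this round is not irregular for its owner, and $y_x(t-1)$ is within $\ell/100$ of the top score.*

*(b) Suppose $k\le n$, $\ n^{18}\le T_{k+1}\le H$, and the holder plays a fresh action in round $T_{k+1}$. Then, at the start of that round, the responder's top score exceeds their other scores by $n^6$.*

*(c) For $1\le k\le\ell^3$, consider the $\ell^2$ rounds following $T_k$. In none of them does either of the events "$c_{k-1}$ is played" and "$c_k$ is not played" occur while its probability under (EW) is below $e^{-\eta\ell/5}$.*

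*Proof.* (a) Condition on all payoffs and Gumbel variables not involving $x$. Along the run without $x$, put
$$Y_t=\max_{x'\ne x}\{y_{x'}(t-1)+\gamma_{x',t}/\eta\},\qquad D_t=y_x(t-1)-Y_t .$$
Consider only rounds that satisfy the hypotheses and have $Y_t\le2\ell|N|$. By Lemma C.1(a), a first play of $x$ must satisfy the latter condition.

Let $p_x$ be the largest conditional probability of $\{D_t\ge0\}$ over these rounds. If $D_t\ge0$ and $\gamma_{x,t}>0$, then $x$ is played by round $t$. Hence
$$\sum_x\mathbb E\,p_x\le Ce^{\ell^{3/4}} .$$
We have $\varphi(z)\le(1+z)\bar\Phi(z)$ for $z\ge0$, and $\ell/|N|=o(1)$. So the conditional density of $D_t$ at $z$ is at most
$$C\ell\,p_x\,t^{-1}e^{\eta\max(-z,0)/2}.$$
Given $D_t$, the probability that $\gamma_{x,t}\ge-\eta D_t$ is at most $e^{\eta D_t}$. Since $\sum_{t\le n^{20}}1/t=O(\ell^2)$, a first play with $D_t\le-\ell/200$ has conditional probability at most $e^{-c\ell}p_x$. All Gumbel variables here are at least $-C\log\ell$, so summing over $x$ proves the claim about the score.

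A first play in round $t$ also requires $D_t\le2\Lambda(t)$, because $x$ was not played in round $t-1$. It therefore has conditional probability at most $C\ell^3p_x/t$. The sum of $1/t$ over irregular rounds up to $n^{20}$ has mean $O(\ell^2e^{-\eta\ell/100})$, so w.h.p. it is at most $e^{-\eta\ell/200}$. Up to the first play of $x$, both runs have the same irregular rounds. We may thus stop counting when the sum would exceed this bound. The contribution of $x$ is again at most $e^{-c\ell}p_x$.

(b) Consider the run without $x$. While the holder plays $c_k$, the responder's scores are affine in time, with slopes differing by at least $n^{-4}$. So at most $3n^{12}$ rounds per stage start with two of them within $n^6$.

A first play of $x$ in such a round requires $y_x$ to be within $2\Lambda\le n$ of the top competing score. This has probability at most $n/|N|\le Cn^{3/2}/t$. The union bound over actions, stages and rounds is $O(n^{15.5-18})$.

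(c) This is a union bound over $O(\ell^5)$ rounds. ∎

### C.3. The induction

**Proposition C.4.** *W.h.p., for every $k$ with $T_k\le H/2$, there is a time $T_k'<T_{k+1}$ with the following properties. Here $T'_0=t_*$, and $T_k\le T_k'\le2T_k$ for $k\ge1$.*

*(S1) If $k\ge1$, then $c_k$ is a child of $c_{k-1}$ and was played in at least a fraction $1-7\theta$ of rounds $1,\dots,T_k-1$. In round $T_k$, the owner of $c_{k-1}$ plays a child $x_k$ of $c_k$ with $u(x_k,c_k)>u(c_{k-1},c_k)$.*

*(S2) At time $T_k'$, the anchor $c_k$ leads its owner's other actions by $10\Lambda$. If $k\ge1$, then $x_k$ leads $c_{k-1}$ by $10\Lambda$.*

*(S3) For $T_k'\le t<\min(T_{k+1},H)$, we have $y_{c_k}(t)\ge(1-6\theta)\ell t$, and the responder plays a child of $c_k$ in round $t+1$.*

*(S4) The assumptions of Lemma C.2 hold for $k$. No child of $c_k$ is played before round $\max(T_k,1)$.*

*Proof.* The case $k=0$ follows from Lemmas B.1, B.2 and C.2. Assume the claims for $k$. Write $v=c_k$, $w=c_{k+1}$ and $T=T_{k+1}\le H/2$. Let $x$ be the holder's action in round $T$.

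*Step 1: the responder has concentrated.* By (S2), $x$ has gained on $v$ since time $T'_k$. So some child $w'$ of $v$ has been played with
$$u(x,w')>u(v,w')\ge0.95\ell .$$
Every action that the holder played before round $T$ was played no later than $w'$, by (S4). Hence (C.2) shows that $x$ is fresh.

By (S3), $y_x(T-1)\ge(1-6\theta-o(1))\ell T$. Let $\pi$ be the responder's empirical distribution over rounds $1,\dots,T-1$. Lemma C.1(a), at the last checkpoint before $T$, gives $|\pi|\ge1-6.6\theta$. Put $q=1-\max\pi$. Then $q<1/2$ and $|\pi|^2\le1-2q(1-q)$, which imply $q\le7\theta$. The maximum is attained at $w$.

If $w'\ne w$, the direction $d$ of $N$ at that checkpoint has $d_{w'}\le0.08$ and $\langle\xi_x,d\rangle\ge0.93\ell$. Then $\langle\xi_x,d+\mathbf e_{w'}\rangle\ge1.88\ell$ while $|d+\mathbf e_{w'}|\le1.47$. This contradicts Lemma C.1(b). Thus $w=w'$ is a child of $v$.

Now (C.2) for $w$ verifies the assumptions of Lemma C.2 for $k+1$. Together with (C.1), it gives (S4). That lemma shows that $x$ is a child of $w$, which completes (S1). Since $w$ was not played before $T_k$,
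$$T_k\le7\theta\,T_{k+1}+1. \tag{C.4}$$

We also record that the lead $D=y_x-y_v$ falls by at least $0.7\ell$ whenever a child of $v$ other than $w$ is played, up to round $T$. This follows from (C.1) and (C.2).

*Step 2: the switch when $T\ge n^{18}$.* By Lemma C.3(b), the responder's leading action is ahead by $n^6$. It is therefore played in all rounds within $n^5$ of $T$. It must be $w$: otherwise $D$ exceeded $\Lambda$ shortly before $T$, when $v$ was being played.

In the next $n^5$ rounds, $D$ increases by at least $n$. So (S2) holds at $T'_{k+1}=T+n^5$.

*Step 3: the switch when $T<n^{18}$.* By Lemma C.3(a), $D(T-1)\ge-\ell/100$ and round $T$ is not irregular for the holder.

The responder played $w$ in round $T-1$. Otherwise $D(T-2)\ge0.69\ell$, and the play of $v$ would have required a Gumbel variable above $\eta\ell/100$. Regularity also shows that $w$ had probability at least $e^{-\eta\ell/100}$ in that round.

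Let $\mathcal W$ consist of the responder's actions other than $w$ that are within $\Lambda\sqrt{\log\ell}$ of the top at time $T-1$. Since $\Lambda\asymp\ell^2$, the remaining actions trail $w$ by more than $10\Lambda$ during the next $O(\ell)$ rounds. Put
$$U=\eta^{-1}\log\sum_{w'\in\mathcal W}e^{\eta(y_{w'}-y_w)},\qquad\text{so that }U(T-2)\le\ell/100 .$$
By Lemma C.2, each member of $\mathcal W$ is $c_{k-1}$ or a child of $v$. The increments of $U$ and $D$ obey three rules.

- A play of $v$ raises $U$ by at most $0.31\theta\ell$, by (C.3) and (S1).
- A play of a child of $w$ lowers $U$ by at least $0.7\ell$. Here we apply (C.2) to whichever of that child and $w'\in\mathcal W$ is first played later.
- A play of $w$ raises $D$ by at least $(1-0.3\theta-\rho-o(1))\ell\ge1.6\theta\ell$, by (C.3).

After round $T$, we have $D\ge-1.26\ell$ and $U\le-0.68\ell$. As long as $w$ is played thereafter, the other player uses only $v$ and children of $w$, by Lemma C.2.

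During the next $\lceil1/\theta\rceil$ rounds, $U$ stays below $-\ell/4$, so $w$ is played by Lemma C.3(c). At the end of them, $D\ge\ell/4$. By Lemma C.3(c) again, in the following rounds $v$ is not played and $w$ is. Thus $D$ rises and $U$ falls by at least $c\ell$ per round. After $O(\ell)=o(T)$ rounds, (S2) holds.

*Step 4: the new stage.* By (S2) and (A.1), $v$ is not played again in stage $k+1$ or in round $T_{k+2}$. By Lemma C.2, the new responder plays children of $w$.

Consider the rounds after time $0$ in which that player used neither $v$ nor a child of $w$. By (S1) and (C.4), there are at most $7\theta T_k+1\le49\theta^2T+2$ of them. In these rounds $w$ earns at least $-\ell/4$, and in all others at least $(1-5\theta)\ell$. Hence
$$y_w(t)\ge\big(1-5\theta-\tfrac54\cdot49\theta^2-o(1)\big)\ell t\ge(1-6\theta)\ell t .$$
This is (S3). Every new action was obtained from Lemma C.2, which justifies the count announced after Lemma C.1. ∎

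## Appendix D. Proofs of the main results

### D.1. The length of a stage

Suppose stage $k$ lasts beyond round $n^{11}T'_k$. Score differences at time $T'_k$ are at most $\ell^3T_k'$. By Lemma A.1(a) and (A.1), the responder plays the best response $w$ to $c_k$ after time $n^5T'_k$.

By time $n^{10}T'_k$, the holder's best response to $w$ leads by $10\Lambda$, so it must be $c_k$. Thus $(c_k,w)$ is a strict equilibrium, and by (A.1) it is played forever.

Consequently, as long as $n^{12(k+1)}\le H/2$,
$$T_k<\infty\ \Rightarrow\ T_k\le n^{12k},\qquad T_k<T_{k+1}=\infty\ \Rightarrow\ T_{\rm eq}\le n^{12(k+1)}. \tag{D.1}$$

### D.2. The lower bound

Every best response pays at least $\lambda_*$. So a pure $\delta\ell$-equilibrium pays both players at least $(1-\delta-o(1))\ell$.

Suppose such a profile is played by round $\exp(n^{\theta-3\delta})$. By Appendix B, Proposition C.4 and (C.2), it consists of a player's most played action at some earlier checkpoint and an action that was fresh at that checkpoint. By removal and (1), this has probability at most
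$$n^{\theta-3\delta+o(1)}\cdot n\cdot n^{-(1+\theta)(1-\delta)^2+o(1)}+o(1)=o(1).$$
This proves Theorem 2(c). Since $\delta$ is arbitrary, it also proves the lower bound in Theorem 1.

### D.3. The upper bound

Put $M=\lceil n^{\theta+\varepsilon/2}\rceil$ and $\zeta=\varepsilon/100$. We show that $T_M=\infty$ w.h.p. Let $\mathcal E$ be the event that $T_M<\infty$ and that all our high-probability statements hold, including the one in Step 1 below.

*Step 1: most searches are nearly exhaustive.* There are $O(M\ell^4)$ checkpoints up to $n^{12M}$. By removal and Markov's inequality, w.h.p. only $o(M)$ of them admit a fresh action with $|\Pi_V\xi_x|>(1+\zeta)\ell$.

Take $\ell^3\le k\le M-2$ such that the checkpoint used in Lemma C.2 is not among these, and put $w=c_k$. The next anchor $c_{k+1}$ is near the top score just before its first play, at a time at most $7\theta T_{k+1}$. It is at the top at time $T_{k+1}-1$.

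Let $\alpha_1,\alpha_2$ be the angles between $d(t)$ and $\mathbf e_w$ at these two times. The $w$-coordinate of $\tilde N$ at least triples between them, and $\alpha_1\le\pi/4$. So $\alpha_1\ge2\alpha_2$. Adding the two inequalities $\langle\xi_{c_{k+1}},d(t)\rangle\ge(1-o(1))\ell$ gives
$$1-o(1)\le(1+\zeta)\cos\frac{\alpha_1-\alpha_2}{2}\le(1+\zeta)\cos\frac{\alpha_2}2 .$$
Thus $\cos\alpha_2\ge1-4\zeta$. At time $T_{k+1}-1$, we obtain
$$\max_xy_x\le(1+6\zeta)\ell N_w,\qquad\max_xu(x,w)\le(1+\zeta)\ell. \tag{D.2}$$
For non-fresh actions, the second inequality follows from (S1) and (S4).

So, on $\mathcal E$, at least $M/3$ stages with column anchors satisfy (D.2). By (S4) and (C.4), these anchors are distinct and are first played after round $n^{18}$.

*Step 2: an equilibrium action ends the search.* Say that an action *completes an equilibrium* if it is first played after round $n^{18}$ and forms a strict equilibrium with an action played earlier. On $\mathcal E$, no action does so by round $T_{M-1}$.

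Indeed, such an action would be a child of an anchor $c_k$ with $k<M$. By (C.2), its equilibrium partner would be $c_k$. As the best response to $c_k$, it would remain within $\Lambda$ of the top until round $T_{k+1}$. By Step 2 of Proposition C.4, it would equal $c_{k+1}$. But $c_k$ is not a best response to $c_{k+1}$, by (S1).

*Step 3: reinserting a row.* For a row $x$, let $\mathcal H_x$ be the event that the game and run without $x$ have the following properties up to round $T_{M-1}<\infty$:

- the Gumbel bounds hold, and at most $n^\kappa$ actions are played;
- no action completes an equilibrium;
- there are at least $M/3$ stages as in the conclusion of Step 1.

On $\mathcal E$, the event $\mathcal H_x$ holds for every row that is neither played nor a best response to a played column by that round. Therefore
$$\sum_x\mathbb P(\mathcal H_x)\ge(n-2n^\kappa)\,\mathbb P(\mathcal E).$$

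Condition on all data not involving $x$, and assume $\mathcal H_x$. Let $\pi_x$ be the conditional probability that the true run plays $x$ by that round $T_{M-1}$. In that case $x$ is among the first $n^\kappa+1$ rows played, so
$$\sum_x\mathbb E[\pi_x\mathbf 1_{\mathcal H_x}]\le n^\kappa+1 .$$

For each of the $M/3$ stages, with anchor $w=c_k$, let $F_{x,k}$ be the intersection of the following events.

1. The row $x$ is still fresh after the round in which $w$ is first played.
2. Its Gumbel variables obey Lemma A.1(b).
3. Along the run without $x$, the columns other than $w$ contribute at least $-\zeta\ell N_w$ to $y_x(T_{k+1}-1)$.
4. Every $w'\ne w$ has $u(w',x)\le(1+\zeta)\ell$.
5. Both $u(x,w)$ and $u(w,x)$ are at least $(1+8\zeta)\ell$.

Events 1–4 are jointly independent of the payoff pair in event 5, and events 2–4 have probability $1-o(1)$. By (1), the conditional probability of $F_{x,k}$ is at least
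$$(1-o(1)-\pi_x)\,n^{-1-\theta-17\zeta}.$$

On $F_{x,k}$, the pair $(x,w)$ is a strict equilibrium. Also, $x$ is played by round $T_{k+1}$, since otherwise (D.2) would give it a lead of at least $\zeta\ell N_w>\Lambda$ at the start of that round. So $x$ is the first row to complete an equilibrium in the true run.

It follows that the events $\mathcal H_x\cap F_{x,k}$ are disjoint for different $x$. They are disjoint for different $k$ because $c_k$ is the unique best response to $x$. Summing their probabilities gives
$$1\ge\frac M3\,n^{-\theta-17\zeta}\big(\mathbb P(\mathcal E)-o(1)\big).$$
Since $Mn^{-\theta-17\zeta}\to\infty$, we conclude that $\mathbb P(\mathcal E)\to0$.

*Conclusion.* By (D.1), w.h.p. $T_{\rm eq}\le n^{12M}\le\exp(n^{\theta+\varepsilon})$. As $\varepsilon$ is arbitrary, Theorem 1 follows.

Theorem 2(a) follows from Proposition C.4, Lemma C.2 and (C.1), since $t_0+t_*=O(\log n)$. For Theorem 2(b), the lower bound on $T_{\rm eq}$ and (D.1) give at least $n^{\theta-o(1)}$ stages, and their anchors are distinct. Lemma C.1(d) bounds the number of played actions by $n^{\theta+\varepsilon+o(1)}$. ∎
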